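\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\DeclareMathOperator{\Ne}{Ne}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Counting Proof of Convergence in Quality of Service Games for Spectrum Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless users who share spectrum can try to meet their quality of service (QoS) demands by changing channels selfishly, one user at a time. Southwell, Chen and Huang modeled this behavior as a spatial QoS satisfaction game on an undirected, unweighted interference graph. They used a potential function to show that $N$ users reach a pure Nash equilibrium within $4N+3N^2$ better response updates. This paper proves their theorem by a short direct count, with no potential function and no estimates of the users' thresholds. We pair each arrival at a channel with the same user's next departure, and show that there are at most as many such pairs as edges in the graph. This gives the stronger bound $2|\mathcal{E}|+2N\leq N^2+N$, where $\mathcal{E}$ is the edge set. We also show that on every graph, some update process of a game with $N+1$ channels takes exactly $2|\mathcal{E}|+2N$ updates.
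\end{abstract}

\section{Introduction}\label{intro}

A voice call or a video stream needs a certain data rate, and gains little from anything more. A wireless user running such an application is content on any channel that is not too crowded. When the channel becomes too crowded, the user prefers to move or to switch off. Its move may overcrowd another channel and displace other users, so it is not obvious that the network ever settles.

Southwell, Chen and Huang \cite{sch} introduced \emph{spatial QoS satisfaction games} to study this question. Their main result \cite[Theorem 7]{sch} states that, with $N$ users, every asynchronous better response process reaches a pure Nash equilibrium within $4N+3N^2$ updates. The tolerable congestion may depend on both the user and the channel, and the undirected interference graph is arbitrary.

In this paper we derive that result from one observation: \emph{a user who joins a channel and later leaves it has more neighbors there on leaving than on joining.}

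\subsection{Related Work}\label{related}

The usual way to prove convergence is to exhibit a potential function, as Rosenthal did for congestion games \cite{rosenthal} (see also \cite{ms}). The proof in \cite{sch} is of this kind. Its potential combines the users' thresholds with the number of interfering pairs, much like the energy functions of threshold networks \cite{goles}. For anti-coordination games with two actions, in which players update sequentially and react only to their neighbors, Qiu \emph{et al.} \cite[Lemmas 4.3 and 4.4]{qiu} use a similar potential to obtain a bound of $3|\mathcal{E}|$ changes.

The argument closest to ours is due to Ahmad, Tekin, Liu, Southwell and Huang \cite[Section IV-A]{ahmad} (see also \cite{alw}). They rule out improvement loops in spatial congestion games with two resources. They pair each move with the same player's reverse move, which eliminates the payoff functions, and then cancel the resulting counts over pairs of players. We owe to that work the ideas of pairing opposite moves and of counting edge by edge. Their argument concerns closed loops, and does not give a polynomial bound on the length of a process. Our additional step handles the moves that remain unpaired when the process is not a loop. On each edge they leave a surplus of at most one, and this gives the bound for any number of channels. Our proofs use no result from these papers.

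\subsection{Contributions}\label{contribution}

\begin{itemize}
\item \emph{A simpler convergence proof:} We prove \cite[Theorem 7]{sch} in its full generality by a three-paragraph counting argument.

\item \emph{A stronger bound:} The same argument replaces $4N+3N^2$ by $2|\mathcal{E}|+2N$, which is at most $N^2+N$.

\item \emph{Tightness:} On every interference graph, the bound $2|\mathcal{E}|+2N$ is attained in a suitable game with $N+1$ channels.
\end{itemize}

Section \ref{model} recalls the model, Section \ref{results} states and discusses the results, and Section \ref{conc} concludes. \textbf{The Appendix contains the complete proofs.}

\section{Spatial QoS Satisfaction Game}\label{model}

\subsection{Game model}

We use the interference threshold form of \cite{sch}. A \textbf{spatial QoS satisfaction game} has the following ingredients.
\begin{itemize}
\item There is a set $\mathcal{N}=\{1,\ldots,N\}$ of \textbf{players}, or users.
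\item There is a set $\mathcal{C}=\{1,\ldots,C\}$ of \textbf{channels}. In a \textbf{strategy profile} $\boldsymbol{x}$, player $n$ picks $x_n\in\mathcal{C}\cup\{0\}$. The choice $0$ is the \textbf{dormant state}, and is not a channel.
\item Player $n$ has an integer \textbf{threshold} $T_n^c$ for each channel $c$.
\item The \textbf{interference graph} $G=(\mathcal{N},\mathcal{E})$ is simple, undirected and unweighted.
\end{itemize}

Write $\Ne(n)$ for the set consisting of $n$ and its neighbors in $G$. The \textbf{local congestion level} of channel $c$ at player $n$ is $I_n^c(\boldsymbol{x})=|\{m\in\Ne(n):x_m=c\}|$, and the \textbf{utility} of $n$ is
\begin{equation*}
U_n(\boldsymbol{x})=\begin{cases}
1, & \text{if $x_n\neq 0$ and $I_n^{x_n}(\boldsymbol{x})\leq T_n^{x_n}$},\\
0, & \text{if $x_n=0$},\\
-1, & \text{if $x_n\neq 0$ and $I_n^{x_n}(\boldsymbol{x})>T_n^{x_n}$}.
\end{cases}
\end{equation*}
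In these three cases the player is called \textbf{satisfied}, \textbf{dormant} and \textbf{suffering}, respectively.

\subsection{Key game concepts}

\begin{definition}[\textbf{Better Response Update}]
In a better response update, one player changes its strategy and thereby strictly increases its utility. An asynchronous better response process is a sequence of such updates, made one at a time.
\end{definition}

\begin{definition}[\textbf{Pure Nash Equilibrium}]
A pure Nash equilibrium is a profile that admits no better response update.
\end{definition}

\begin{definition}[\textbf{Finite Improvement Property}]
This property holds when no asynchronous better response process is infinite. Every process that is continued for as long as possible then ends at a pure Nash equilibrium.
\end{definition}

\section{Properties of the Spatial QoS Satisfaction Game}\label{results}

\subsection{Convergence of better response updates}

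\begin{theorem}\label{main}
In any $N$-player spatial QoS satisfaction game with interference graph $G=(\mathcal{N},\mathcal{E})$, every asynchronous better response process has at most
\[
2|\mathcal{E}|+2N\leq N^2+N
\]
updates. Hence the game has the finite improvement property, and a pure Nash equilibrium is reached within this many updates from any initial profile and under any order of play.
\end{theorem}

Appendix \ref{ProofMain} contains the proof. Since $N^2+N\leq 4N+3N^2$, Theorem \ref{main} implies \cite[Theorem 7]{sch}, and also its complete graph case \cite[Theorem 1]{sch}. On graphs of bounded degree, the bound is linear in $N$.

To see what the counting proof saves, recall that the proof in \cite{sch} introduces the function
\begin{align*}
\Phi(\boldsymbol{x})={}&\sum_{n:\,x_n\neq 0}\Big(T_n^{x_n}-\frac12\Big)\\
&-|\{\{n,m\}\in\mathcal{E}:x_n=x_m\neq 0\}|.
\end{align*}
It computes the change in $\Phi$ for each of three kinds of update, and uses integrality to show that the change is at least $\frac12$. It then truncates the thresholds, and bounds each term of $\Phi$ from above and below. None of these steps occurs in our proof. The thresholds enter only once, through the fact that a player suffering on a channel has more neighbors there than it had when it was satisfied there.

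\subsection{The bound is tight}

The count also identifies the exact worst case on each graph, when the number of channels is unrestricted.

\begin{theorem}\label{tight}
For every graph $G=(\mathcal{N},\mathcal{E})$ on $N$ vertices, there is a spatial QoS satisfaction game on $G$, with $N+1$ channels and thresholds in $\{0,\ldots,N\}$, that has an asynchronous better response process of exactly $2|\mathcal{E}|+2N$ updates.
\end{theorem}

The construction is in Appendix \ref{ProofTight}. For example, take two adjacent players and three channels, with $T_1^1=T_2^2=2$, $T_2^1=1$, and all other thresholds zero. The following process has six updates:
\begin{align*}
(3,3)&\to(0,3)\to(0,0)\to(0,1)\\
&\to(1,1)\to(1,0)\to(1,2).
\end{align*}

On the complete graph, the process in Appendix \ref{ProofTight} takes $\Phi$ from $-N^2/2$ to $N^2-N/2$. Dividing the range of $\Phi$ by its guaranteed increment $\frac12$ therefore cannot give a general bound below $3N^2-N$, however carefully the range is estimated.

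\section{Conclusion}\label{conc}

Convergence in spatial QoS satisfaction games follows from pairing arrivals with departures and counting over the edges of the interference graph. The resulting bound of $2|\mathcal{E}|+2N$ updates is the best possible on every graph when $N+1$ channels are available. We have not determined the exact worst case for a fixed small number of channels, or for players who always choose best responses.

\appendix

\subsection{Proof of Theorem \ref{main}}\label{ProofMain}

Fix any finite sequence of $t$ better response updates. Treat a switch between channels as two moves, so that every move is a \emph{departure} from a channel or an \emph{arrival} at one. A \textbf{visit} is an arrival together with the same player's next departure, if there is one. Let $k$ be the number of visits. A player's arrivals and departures alternate, so all of its moves belong to visits, except possibly an opening departure and a closing arrival. Hence $t\leq 2k+2N$, and it suffices to show that $k\leq|\mathcal{E}|$.

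A \textbf{conflict} on an edge is a maximal period during which its two players share a channel. Thus an arrival starts, and a departure ends, one conflict for each neighbor of the mover on that channel. Utility on a channel is $\pm1$ and updates strictly increase the mover's utility, so a player arrives satisfied and departs suffering. It therefore has more neighbors on the channel at the end of a visit than at the beginning. In other words, \emph{each visit ends more conflicts than it starts.} Summing over the visits, at least $k$ conflicts are ended by some visit but started by none.

Take such a conflict, on an edge $\{n,m\}$, and suppose it is ended by a visit of $n$. The arrival of $n$ did not start it, so a later arrival of $m$ did. That arrival belongs to no visit, so it is the last move of $m$, whereas $n$ moves again. Thus the conflict starts at \emph{the earlier of the two players' last moves}. This moment depends only on the edge, so each edge carries at most one such conflict. Hence $k\leq|\mathcal{E}|\leq N(N-1)/2$, as required. \hfill$\Box$

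\subsection{Proof of Theorem \ref{tight}}\label{ProofTight}

For each player $j$, let $L_j=\{n>j:\{j,n\}\in\mathcal{E}\}$, so that $\sum_j|L_j|=|\mathcal{E}|$. On channel $j$, set $T_j^j=N$ and
\[
T_n^j=|\{m\in L_j\cap\Ne(n):m\leq n\}|\quad\text{for }n\in L_j.
\]
Set all other thresholds to zero, including those of channel $N+1$.

Start with every player on channel $N+1$. The players suffer there at any congestion level, so they can become dormant one by one, in $N$ better response updates. Now run rounds $j=1,\ldots,N$. Before round $j$, each player $i<j$ is on channel $i$ and all other players are dormant. The round has three stages.
\begin{enumerate}
\item The players in $L_j$ join channel $j$ in increasing order. Each such player $n$ has local congestion level exactly $T_n^j$ on arrival, so its utility rises from $0$ to $1$.
\item Player $j$ joins channel $j$. Since $T_j^j=N$, its utility rises from $0$ to $1$.
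\item The players in $L_j$ become dormant in decreasing order. At the turn of $n$, the channel holds $j$ and the players $m\in L_j$ with $m\leq n$. Since $j$ is a neighbor of $n$, the local congestion level at $n$ is $T_n^j+1$, so its utility rises from $-1$ to $0$.
\end{enumerate}
This leaves $j$ alone on channel $j$, as the next round requires. The total number of updates is
\[
N+\sum_{j=1}^N\big(2|L_j|+1\big)=2|\mathcal{E}|+2N,
\]
which proves the theorem. \hfill$\Box$

\end{document}
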